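# Stability and Self-Tuning of the Bayesian Control Rule on Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian control rule draws a model from the posterior at every step and issues the action of that model's expert. This paper shows that the rule, without modification, stabilizes unknown linear plants and attains their optimal average quadratic cost. The plants may be unstable, partially observed, of unknown order and not identifiable. The result holds almost surely for prior-almost every plant, provided that the experts' gains (under the prior) and the noise have a finite moment of order greater than two. In particular, it holds for every member of every finite class of stabilizable Gaussian plants in innovation form. For autoregressive plants with Gaussian noise and a Gaussian prior, the condition on the gains is not needed. The regret at almost every such plant is almost surely at most $T^{\alpha+o(1)}$ with $\alpha<1$, and $\alpha=1/2$ if there is one input or the state is observed. Sampling cannot be replaced by averaging, as is done in classical multiple-model adaptive control. We give two Gaussian plants on which the averaging controller diverges exponentially with positive probability, for every prior that gives weight to both.

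## 1. Introduction

Suppose that a designer has a class of candidate plants and an optimal controller, or *expert*, for each. Bayes' rule says how plausible each plant is after a given interaction. It does not say how to turn these plausibilities into an action.

Adaptive control has two classical answers. The first is to follow the expert of the most plausible plant. This can settle on a wrong model that predicts correctly under its own controller (Borkar and Varaiya, 1979; Kumar, 1983). The second is to average the experts' actions with the posterior weights. This is *multiple-model adaptive control* (Deshpande et al., 1973; Athans et al., 1977), which has long been used without a general proof of stability (Fekri et al., 2006). Controllers with general guarantees usually add further devices, such as probing signals, cost-biased estimates, dwell times or a known stabilizing controller.

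Ortega and Braun (2010) derived a third answer from a minimum relative entropy principle. Their *Bayesian control rule* draws a new expert from the posterior at every step, which extends the method of Thompson (1933) to dynamical systems. Their convergence theorem concerns finitely many models and finite alphabets. It assumes that log-likelihood ratios stay within a bounded distance of their means, and that indistinguishable models have consistent policies. They also simulated the rule on linear regulators (Braun and Ortega, 2010), where the theorem does not apply. There the signals are unbounded, a wrong expert can destabilize the plant, and even switching among stabilizing experts can cause divergence.

This paper proves that on linear plants, under moment conditions, the third answer needs none of the additional devices. The rule becomes stable and optimal whether or not it identifies the plant. The paper also proves that the second answer has no such guarantee.

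Section 2 sets up the problem. Section 3 describes the averaging and sampling controllers and gives the counterexample for averaging. Section 4 develops the convergence theorem. Section 5 applies it to standard model classes and gives regret rates for the least-squares form of the rule. Section 6 discusses limitations and earlier work, and Section 7 concludes.

## 2. Preliminaries

Time is discrete. At step $t\ge1$ the agent has an observation $o_t\in\mathbb R^n$ and issues an action $a_t\in\mathbb R^d$. Proofs are collected in the appendix.

**Notation.** The Euclidean norm is $|\cdot|$, and linear maps carry the operator norm $\|\cdot\|$. The $\ell^2$ norm of a sequence is $\|\cdot\|_2$. A matrix is *stable* if its spectral radius is below one. Logarithms are natural.

**Plants.** A *mode* $m$ consists of matrices $A_m,B_m,C_m,L_m$ and a probability density $f_m$ on $\mathbb R^n$ with mean zero and finite second moment $\sigma_m^2$. It describes the plant
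$$
x_{t+1}=A_mx_t+B_ma_t+L_me_t,\qquad o_t=C_mx_t,\qquad x_1=0, \tag{1}
$$
where the $e_t$ are independent with density $f_m$. The dimension of the state is finite and may depend on $m$. We require that

- $(A_m,B_m)$ is stabilizable;
- $C_mL_m=I$ and $(I-L_mC_m)A_m$ is stable.

The second requirement says that (1) is in *innovation form*. The state can be recovered from the interaction by the stable filter
$$
x_{t+1}=(I-L_mC_m)(A_mx_t+B_ma_t)+L_mo_{t+1}. \tag{2}
$$
It also implies that $(A_m,C_m)$ is detectable. Fully observed plants have $C_m=L_m=I$. Every stabilizable and detectable partially observed plant with nondegenerate Gaussian noise has this form when its Kalman filter is started in steady state: take $x_t$ to consist of $o_t$ and the filtered estimate.

**Control problem.** The cost of a step is a positive definite quadratic form $c(o_t,a_t)$, the same for all modes. We use the following standard facts (Anderson and Moore, 1990). Let $V_m(x)$ be the least total cost of the noise-free plant started at $x$. Then $V_m$ is a nonnegative quadratic form. There are a gain $K_m$, with $\Psi_m:=A_m+B_mK_m$ stable, and a positive definite form $H_m$ such that
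$$
c(C_mx,a)+V_m(A_mx+B_ma)-V_m(x)=H_m(a-K_mx). \tag{3}
$$
In particular, every optimal action sequence from $x$ begins with $K_mx$. The *expert* of $m$ issues $a_t=K_mx_t$. It attains the optimal average cost $J_m=\mathbb E\,V_m(L_me_1)$ of the noisy plant.

**Histories.** The history at time $t$ is
$$
h_t=\big((a_{t-1},o_t),(a_{t-2},o_{t-1}),\dots\big),
$$
padded with zeros. Fix $q\ge1$, and let $\mathcal H$ be the Hilbert space of sequences $h=(v_1,v_2,\dots)$ with $\|h\|^2=\sum_kk^{-2q}|v_k|^2<\infty$. We take $q=1$ unless stated otherwise. The *signal size* is $s_t=1+\|h_t\|$.

The filter (2) has exponentially decaying coefficients, so it defines a bounded linear map $X_m$ from $\mathcal H$ to the state space of $m$. Each mode therefore has a predictor and a policy,
$$
F_m(h,a)=C_m(A_mX_mh+B_ma),\qquad \Pi_mh=K_mX_mh,
$$
which are bounded linear maps defined on all histories. We call $\|\Pi_m\|$ the *gain of the expert*.

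**Adaptive control problem.** The modes are measurably indexed by a standard Borel space $\mathcal M$ with a prior $P$. The true mode $m^*$ is drawn from $P$, and its quantities carry the subscript $*$. "Almost surely" refers to $m^*$, the noise and the agent's random draws together. An almost sure statement thus holds with probability one at $P$-almost every plant, including every plant of positive prior weight. The goal is to make the *deviation*
$$
\delta_t=a_t-\Pi_*h_t
$$
small without knowing $m^*$.

## 3. Adaptive Systems

Both controllers considered here treat past actions as interventions, so that only observations enter the likelihood. Starting from $w_1=P$, the posterior is updated by
$$
w_{t+1}(dm)\ \propto\ f_m\big(o_{t+1}-F_m(h_t,a_t)\big)\,w_t(dm). \tag{4}
$$

### 3.1 Construction by averaging

Multiple-model adaptive control issues
$$
a_t=\int\Pi_mh_t\,w_t(dm). \tag{5}
$$
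It is easy to make (5) fail for one exactly balanced prior, by letting two opposite actions cancel. One might hope that noise removes the problem for all other priors, since a growing signal ought to expose the true plant. This is false.

**Theorem 1.** *There are two controllable, fully observed plants with two states, two inputs and standard Gaussian noise, and a positive definite cost, with the following property. For either true plant and every prior giving positive weight to both, the controller (5) satisfies*
$$
\liminf_{t\to\infty}\ 1.0005^{-t}\,|o_t|>0
$$
*with positive probability.*

In the example, the noise drives the posterior exponentially fast towards the balanced one. The unstable signal reaches the informative input only after passing through two nearly cancelling averages. It therefore grows without revealing the plant.

### 3.2 Construction by sampling

The Bayesian control rule mixes the experts' action distributions. It has the same conditional mean action as (5), but disagreement between the experts now appears as variance, and this variance excites the plant.

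Let $m_t$ be the mode drawn at step $t$, and let $\mathcal F_t$ be generated by $h_t,m_1,\dots,m_{t-1}$. Then $w_t$ is the conditional law of $m^*$ given $\mathcal F_t$. Given $\mathcal F_t$, the modes $m_t$ and $m^*$ are independent and have the same law.

### 3.3 Summary

The rest of the main text concerns the following controller.

> **Bayesian control rule for linear plants.** At every step, draw $m_t\sim w_t$, issue $a_t=\Pi_{m_t}h_t$, observe $o_{t+1}$, and update the posterior by (4).

## 4. Convergence

Stability cannot be assumed while the posterior is being analyzed. We therefore first measure all errors relative to the signal size $s_t$. The resulting statements hold however fast the signals grow, and stability is deduced from them afterwards.

### 4.1 Survivors

Give $\mathcal M$ the pseudometric
$$
\|F_m-F_{m'}\|+\|\Pi_m-\Pi_{m'}\|+|\sigma_m-\sigma_{m'}|.
$$
It is separable, because $\mathcal H$ is separable and the maps have finite-dimensional ranges. Fix a countable base of balls and call them *cells*. Let $w_\infty$ be the conditional law of $m^*$ given all the $\mathcal F_t$.

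A mode *survives* if every cell containing it has positive $w_\infty$-mass. The survivors have $w_\infty$-mass one. The true mode survives almost surely, since $\Pr(m^*\in\mathcal N,\ w_\infty(\mathcal N)=0)=0$ for each cell $\mathcal N$.

**Lemma 1.** *Almost surely, every survivor $m$ satisfies*
$$
(F_m-F_*)(h_t,a_t)=o(s_t+|a_t|).
$$

### 4.2 Self-excitation

Lemma 1 concerns only the actions that are actually issued. Sampling extends it to the actions that any survivor would issue.

**Lemma 2.** *Almost surely, the following holds for every bounded linear functional $\Gamma$ on $\mathcal H\times\mathbb R^d\times\mathbb R^n$ and every survivor $\mu$:*
$$
\Gamma(h_t,a_t,e_t)=o(s_t+|a_t|+|e_t|)\quad\Longrightarrow\quad\Gamma(h_t,\Pi_\mu h_t,0)=o(s_t).
$$

### 4.3 Consistency

Lemma 2 can be iterated. In the limit, a survivor and the true mode predict the same noise-free future under either one's expert. Each expert is then as good in the other plant as in its own. Since optimal actions are unique, the two experts must agree. The consistency of policies, which Ortega and Braun assume, is thus a consequence here.

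**Theorem 2.** *For every prior and every $q\ge1$, almost surely, for all $\varepsilon>0$,*
$$
w_t\big\{m:\ |\Pi_mh_t-\Pi_*h_t|>\varepsilon s_t\big\}\longrightarrow0 .
$$

### 4.4 Stability

The closed loop of the true expert tolerates deviations that are small relative to the signal. Rare draws of experts with large gains still have to be controlled.

**Lemma 3.** *Let $0<p<p'$ and $pq>1$, and suppose each $f_m$ has a finite $p$-th moment. Let $\mathcal G\subseteq\mathcal M$ be measurable with $\int_{\mathcal G}\|\Pi_m\|^{p'}P(dm)<\infty$. Almost surely on the event that $m_t\in\mathcal G$ for all large $t$:*

1. *$\sum_{t\le T}s_t^p=O(T\log^2T)$;*
2. *if $p>2$, then $\sum_{t\le T}|\delta_t|^2=o(T)$.*

Taking $\mathcal G=\mathcal M$ gives the main result.

**Theorem 3.** *Suppose that for some $p>2$ each $f_m$ has a finite $p$-th moment and*
$$
\int\|\Pi_m\|^p\,P(dm)<\infty. \tag{6}
$$
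*Let $(x_t,a_t)$ be the states and actions of the true plant under the Bayesian control rule. Let $(x_t^\circ,a_t^\circ)$ be those under the true expert with the same noise. Then, almost surely,*
$$
\frac1T\sum_{t\le T}\big(|x_t-x_t^\circ|^2+|a_t-a_t^\circ|^2\big)\to0
\qquad\text{and}\qquad
\frac1T\sum_{t\le T}c(o_t,a_t)\to J_* .
$$
*In particular, the time averages of $|x_t|^2$ and $|a_t|^2$ are bounded.*

### 4.5 Summary

The posterior need not concentrate on the true plant. Sampling tests every surviving expert, optimality makes the survivors agree on the histories that occur, and a moment condition turns this agreement into stability. No controller is required to stabilize more than its own plant.

## 5. Examples

### 5.1 Multiple models and unknown order

Assume Gaussian noise in this subsection.

- *Finite classes.* Condition (6) is automatic. With any positive prior weights, the rule is almost surely stable and optimal at every plant in the class. This includes the two plants of Theorem 1.
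- *Compact classes.* On a compact set of modes of a fixed order, the gains $K_m$ are bounded and the filters are uniformly stable. Hence (6) holds for every prior.
- *Unknown order.* Multiplying any prior by $(1+\|\Pi_m\|)^{-3}$ and normalizing gives a prior with the same null sets that satisfies (6). For given $d$, $n$ and cost, a single instance of the rule is therefore optimal at every mode with rational parameters, of every order. Densities in each order can be included in the same way.

### 5.2 Least-squares regulators

Fix $r\ge1$ and $r'\ge0$, and consider the autoregressive plants
$$
o_{t+1}=\Theta\varphi_t+e_t,\qquad \varphi_t=(x_t,a_t),\qquad x_t=(o_t,\dots,o_{t-r+1},a_{t-1},\dots,a_{t-r'})\in\mathbb R^N. \tag{7}
$$
The noise is centered Gaussian with a known covariance $\Sigma\succ0$. State feedback is the case $r=1$, $r'=0$.

With a Gaussian prior on $\Theta$, the posterior is computed by recursive least squares. The rule draws a Gaussian matrix, solves its Riccati equation and applies the resulting action. The draws can be arbitrarily close to unstabilizable, so (6) can fail. Nevertheless, no draw has to be rejected.

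**Theorem 4.** *For the plants (7), let the prior be a nondegenerate Gaussian. More generally, let it be any prior on stabilizable plants under which $\|\Theta\|$ has all moments and $\|K\|$ has a moment of some positive order. Then, almost surely,*
$$
\sum_{t\le T}|\delta_t|^2\le T^{\alpha+o(1)}
\qquad\text{and}\qquad
\Big|\sum_{t\le T}c(o_t,a_t)-TJ_*\Big|\le T^{\alpha+o(1)} .
$$
*Here $\alpha=1/2$ for state feedback and for plants with one input, and $\alpha=N/(N+1)$ otherwise.*

For a Gaussian prior the conclusion holds at Lebesgue-almost every $\Theta$. For comparison, the minimax expected regret for state feedback is of order $\sqrt T$ (Simchowitz and Foster, 2020).

## 6. Discussion

### 6.1 Critical issues

- *Exceptional plants.* The guarantees hold for prior-almost every plant. Nothing is claimed for a particular plant of prior weight zero, or for a plant outside the class.
- *Transients.* The results are asymptotic and pathwise. They do not bound the initial transient or the expected cost over a finite horizon.
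- *Optimal experts.* Theorem 2 uses the fact that all experts minimize the same cost. The proof does not cover experts that are merely stabilizing.
- *Sharpness.* We do not claim that (6) is necessary, or that $N/(N+1)$ is the best exponent. Theorem 1 holds for all positive priors, but its two plants are specially constructed. It does not say that averaging fails for typical classes.

### 6.2 Relation to existing approaches

- *Multiple-model control.* Greene and Willsky (1980) analyzed oscillatory and unstable behavior of the averaging controller in deterministic examples. Supervisory control obtains stability with a dedicated switching logic (Morse, 1996). The attraction of a posterior to an uninformative belief, which Theorem 1 uses, is known from myopic Bayesian pricing (Harrison et al., 2012). The additional point here is that this attraction can persist while the state diverges.
- *Self-tuning regulators.* Analyzing a regulator with the plant drawn from a prior is the Bayesian embedding of Sternby (1977) and Kumar (1990). Optimality for a general quadratic cost has been obtained by cost-biased estimation (Kumar, 1983; Campi and Kumar, 1998), and by modified least squares with diminishing excitation (Guo, 1996; Liu et al., 2024). Liu (2026) obtains regret rates without a common stabilizer by means of test pulses and a supervisor.
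- *Posterior sampling for regulators.* Ouyang et al. (2020) bound the Bayesian regret of an episodic method when every candidate controller stabilizes every candidate plant. Abeille and Lazaric (2018) treat scalar plants, with draws restricted to a known admissible set. Kargin et al. (2022) treat multivariate state feedback, using initial injected noise, restricted draws and controllers held for several steps. These works give finite-time bounds, which Theorem 4 does not. To our knowledge, stability of the unmodified rule had not been established, even for general finite classes of linear plants.
- *Proof ideas.* Lemma 1 is a merging argument in the tradition of Blackwell and Dubins (1962). Leike et al. (2016) combine merging with sampled experts for bounded discounted rewards, following each expert for an effective horizon. The proof of Theorem 4 uses the equality in law of the true and sampled models, as in Russo and Van Roy (2014).

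## 7. Conclusions

Under moment conditions, drawing an optimal expert from the posterior at every step stabilizes prior-almost every linear plant and attains its optimal average cost. Averaging the same experts with the same weights can diverge. The randomization prescribed by the minimum relative entropy principle therefore supplies the excitation that other adaptive regulators add by design. It remains open whether the rule with a Gaussian prior succeeds at every stabilizable plant, and how large its transient can be.

## Appendix A. Proofs

We use three standard martingale facts (Hall and Heyde, 1980).

- **(M1)** Adapted events occur infinitely often almost surely on the set where the sum of their conditional probabilities diverges.
- **(M2)** Martingale differences that are bounded in $L^\gamma$ for some $\gamma>1$ have averages tending to zero almost surely.
- **(M3)** A locally square-integrable martingale with predictable variation $Q_t$ is almost surely $O(1+Q_t^{1/2+\varepsilon})$ for every $\varepsilon>0$.

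The letter $C$ without a subscript denotes a finite constant that may change from line to line.

### A.1 Proof of Theorem 1

**The plants.** Put $\beta=1.0005$, and write $o=(y,z)$ and $a=(u,v)$. For $m=\pm1$ let
$$
y_{t+1}=\beta y_t+u_t+e_t',\qquad z_{t+1}=v_t+mu_t+e_t'',
$$
with independent standard normal noises. Both plants are controllable. The cost is
$$
c=\Big[\frac{(u-\beta y)^2}{500}+99u^2-(\beta^2-1)y^2\Big]+\Big[500\Big(v-\frac z\beta\Big)^2-2v^2+\Big(2+\frac1{100\beta^2}\Big)z^2\Big].
$$
The first bracket is strictly convex in $u$, and its minimum over $u$ is at least $(1/501-\beta^2+1)y^2$. The second is strictly convex in $v$, and its minimum over $v$ is $(2\beta^2+0.01-1000/498)z^2/\beta^2$. Both coefficients are positive, so $c$ is positive definite.

Let $V(y,z)=(y-z)^2+z^2$. Expanding both sides verifies that
$$
c+V(\beta y+u,\,v+u)-V(y,z)=500\Big(v-\frac z\beta+\frac{u-\beta y}{500}\Big)^2+100\Big(u+\frac z{100\beta}\Big)^2 .
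$$
The feedback that annuls the right side has total cost at most $V$. Every trajectory of finite cost tends to zero, so by summing the identity it has cost at least $V$. This feedback is therefore the expert of $m=1$.

The map $(z,v)\mapsto(-z,-v)$ preserves $c$ and exchanges the two plants. Hence the expert of $m$ is
$$
u=-mkz,\qquad v=\frac{m\beta}{500}\,y+\rho z,\qquad\text{where } k=\frac1{100\beta},\quad \rho=\frac{1.00002}\beta<1 .
$$

**The closed loop.** Let $\lambda_t$ be half the posterior log-odds of $m=1$. The posterior mean of $m$ is $\bar m_t=\tanh\lambda_t$. Under (5),
$$
\begin{aligned}
y_{t+1}&=\beta y_t+e_t'-\bar m_tkz_t,\\
z_{t+1}&=\rho z_t+e_t''+\bar m_t\big(\beta y_t/500-m^*kz_t\big),\\
\lambda_{t+1}&=\lambda_t-\bar m_tkz_te_t''+m^*\bar m_t^2k^2z_t^2 .
\end{aligned} \tag{8}
$$

The support of $(y_3,z_3,\lambda_3)$ contains a point $(\bar y_0,\bar z_0,0)$. This is clear if $\lambda_1=0$. Otherwise $\lambda_2=\lambda_1\ne0$, and for any $z_2\ne0$ some value of $e_2''$ makes $\lambda_3=0$. The claim follows because the triple is a continuous function of noises with full support.

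Restart the clock at this step. Let $(\bar y_t,\bar z_t,0)$ be the solution of (8) from that point. Then $\beta^{-t}\bar y_t$ converges to a nondegenerate Gaussian variable, so its limit is almost surely nonzero.

**Contraction of the log-odds.** Put $Y_t=k\bar z_te_t''$. In stationarity, $Y_t$ is $\sigma$ times a product of two independent standard normal variables, where $\sigma^2=k^2/(1-\rho^2)\in(0.104,0.105)$. Using symmetry and $\log|1-b|\le-b+b^2/2$ for $b\ge0$,
$$
\mathbb E\log|1-Y|=\tfrac12\mathbb E\log|1-Y^2|\le-\tfrac12\sigma^2+\tfrac94\sigma^4<-0.025 .
$$
Choose $\eta>0$ with $\mathbb E\log(|1-Y|+\eta)<-0.02$. The process $\bar z_t$ approaches its stationary version geometrically, so the ergodic theorem applies. For almost every noise sequence there is therefore a constant $C_0\geq1$ such that, for all $t$,
$$
\prod_{j<t}(|1-Y_j|+\eta)\le C_0e^{-0.02t},\qquad |\bar y_t|\le C_0\beta^t,\qquad |\bar z_t|+|e_t''|\le C_0(1+t).
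$$

Fix such a sequence, and start (8) within distance $\varepsilon$ of $(\bar y_0,\bar z_0,0)$. We claim that for small $\varepsilon$ and all $t$,
$$
|\lambda_t|\le C_0\varepsilon e^{-0.02t},\qquad |y_t-\bar y_t|\le\beta^t,\qquad|z_t-\bar z_t|\le1 . \tag{9}
$$
Suppose (9) holds up to time $t$. In what follows, $C$ depends on $C_0$ but not on $t$ or $\varepsilon$. At each time $j\le t$, the terms containing $\bar m_j$ in the first two lines of (8) are at most $C\varepsilon e^{-0.01j}$. Since $e^{-0.01}<\rho$,
$$
|y_j-\bar y_j|\le C\varepsilon\beta^j,\qquad|z_j-\bar z_j|\le C\varepsilon\rho^j\qquad(j\le t+1). \tag{10}
$$
The third line of (8), together with $|\tanh\lambda-\lambda|\le\lambda^2$, then gives
$$
|\lambda_{j+1}|\le|\lambda_j|\big(|1-Y_j|+C\varepsilon(1+j)^2\rho^j\big)\qquad(j\le t).
$$
For small $\varepsilon$ the last term is at most $\eta$ for every $j$. This proves (9) at time $t+1$ and closes the induction.

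By (10), $\liminf\beta^{-t}|y_t|>0$ once $\varepsilon$ is below a positive threshold that depends only on the future noise. Some fixed $\varepsilon$ is below this threshold with positive probability. The starting point is independent of the future noise, and it lies within $\varepsilon$ of $(\bar y_0,\bar z_0,0)$ with positive probability. ∎

### A.2 Proof of Lemma 1

Fix a cell $\mathcal N$. Let $Q_t$ be the law of $o_{t+1}$ given $(\mathcal F_t,m_t)$, and let $Q_t^{\mathcal N}$ be this law given also that $m^*\in\mathcal N$. By Bayes' rule, $dQ_t^{\mathcal N}/dQ_t=w_{t+1}(\mathcal N)/w_t(\mathcal N)$. Hence
$$
\|Q_t^{\mathcal N}-Q_t\|_1=\frac{\mathbb E\big[\,|w_{t+1}(\mathcal N)-w_t(\mathcal N)|\ \big|\ \mathcal F_t,m_t\big]}{w_t(\mathcal N)} .
$$
The process $w_t(\mathcal N)$ is a martingale in $[0,1]$ with limit $w_\infty(\mathcal N)$. The sum of the squared numerators therefore has expectation at most one. It follows that, almost surely, $\|Q_t^{\mathcal N}-Q_t^{\mathcal N'}\|_1\to0$ for all pairs of cells of positive $w_\infty$-mass.

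Cells are bounded, so $o_{t+1}/(s_t+|a_t|)$ has a bounded second moment under $Q_t^{\mathcal N}$ and $Q_t^{\mathcal N'}$. By the Cauchy–Schwarz inequality, its two means differ by $o(1)$. For any $m\in\mathcal N$, the first mean is within $\operatorname{diam}\mathcal N$ of $F_m(h_t,a_t)/(s_t+|a_t|)$, and likewise for $\mathcal N'$. Taking arbitrarily small cells around a survivor $m$ and around $m^*$ proves the lemma. ∎

### A.3 Proof of Lemma 2

Take a functional $\Gamma'$, a policy $\Pi'$ and a vector $e'$ from fixed countable dense sets. Take also a rational $\kappa>0$, a cell $\mathcal N$ and a rational ball $O\subset\mathbb R^n$. The event
$$
E_t=\{|\Gamma'(h_t,\Pi'h_t,e')|>2\kappa s_t\}
$$
belongs to $\mathcal F_t$. Given $\mathcal F_t$ and $m^*$, the event $\{m_t\in\mathcal N,\ e_t\in O\}$ has probability $w_t(\mathcal N)\int_Of_*$.

By (M1), the following holds almost surely for all these countably many choices at once. If $E_t$ occurs infinitely often and $w_\infty(\mathcal N)\int_Of_*>0$, then $E_t\cap\{m_t\in\mathcal N,\ e_t\in O\}$ occurs infinitely often.

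Fix such an outcome. Let $\Gamma$ satisfy the hypothesis of the lemma, let $\mu$ survive, and let $e$ be in the support of the true noise law. Suppose that
$$
\limsup_t|\Gamma(h_t,\Pi_\mu h_t,e)|/s_t>3\kappa
$$
for some rational $\kappa>0$. Choose $\mathcal N\ni\mu$ and $O\ni e$ small enough, and $\Gamma',\Pi',e'$ close enough to $\Gamma,\Pi_\mu,e$, that
$$
|\Gamma(h,\Pi_mh,\tilde e)-\Gamma'(h,\Pi'h,e')|\le\kappa(1+\|h\|)\qquad(h\in\mathcal H,\ m\in\mathcal N,\ \tilde e\in O).
$$
Then $E_t$ occurs infinitely often. So at infinitely many times we have both $|\Gamma(h_t,a_t,e_t)|>\kappa s_t$ and $|a_t|+|e_t|\le Cs_t$. This contradicts the hypothesis.

Thus $\Gamma(h_t,\Pi_\mu h_t,e)=o(s_t)$ for every support point $e$. The mean of a distribution on $\mathbb R^n$ is a finite convex combination of its support points. The mean here is zero, so linearity gives the claim. ∎

### A.4 Proof of Theorem 2

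Fix an outcome on which $m^*$ survives, Lemmas 1 and 2 hold, and $w_t\to w_\infty$ on every finite union of cells. Call a bounded linear map $\Lambda$ from $\mathcal H$ to a finite-dimensional space *negligible* if $\Lambda h_t=o(s_t)$. For a survivor $\mu$ define
$$
\Phi_\mu h=\big((\Pi_\mu h,\ F_*(h,\Pi_\mu h)),\ h\big).
$$
This bounded linear map extends a history by one noise-free step of expert $\mu$ in the true plant.

If $\Lambda$ is negligible, then so is $\Lambda\Phi_\mu$. To see this, apply Lemma 2 to the coordinates of
$$
\Gamma(h,a,e)=\Lambda\big((a,F_*(h,a)+e),\,h\big).
$$
Its hypothesis holds because $\Gamma(h_t,a_t,e_t)=\Lambda h_{t+1}$ and $s_{t+1}\le C(s_t+|a_t|+|e_t|)$.

Let $m$ survive and let $\mu\in\{m,m^*\}$. By Lemmas 1 and 2, the map $D_\mu h=(F_m-F_*)(h,\Pi_\mu h)$ is negligible. Hence $D_\mu\Phi_\mu^j$ is negligible for every $j\ge0$.

Let $h$ be any weak limit point of the bounded sequence $h_t/s_t$. Every negligible map vanishes at $h$. By induction on $j$, expert $\mu$ generates the same noise-free continuation of $h$ in the plants $m$ and $m^*$. By (2), the continuation in plant $m$ is a noise-free trajectory from the state $X_mh$, and similarly for $m^*$. Its cost depends only on its actions and observations.

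Expert $m$ therefore incurs the cost $V_m(X_mh)$ in the true plant, so $V_*(X_*h)\le V_m(X_mh)$. Exchanging the roles gives equality. Thus expert $m$ is optimal in the true plant from $X_*h$, and (3) gives $\Pi_mh=\Pi_*h$. Since this holds at every weak limit point, $(\Pi_m-\Pi_*)h_t=o(s_t)$.

Finally, fix $\varepsilon,\varepsilon'>0$. Choose finitely many cells of diameter below $\varepsilon/2$, each containing a survivor, whose union has $w_\infty$-mass above $1-\varepsilon'$. For large $t$, every mode in the union satisfies $|(\Pi_m-\Pi_*)h_t|\le\varepsilon s_t$, and the union has $w_t$-mass above $1-\varepsilon'$. ∎

### A.5 Proofs of Lemma 3 and Theorem 3

Put $\chi_t=\mathbf 1\{m_t\in\mathcal G\}$ and
$$
\epsilon_t=s_t^{-p}\,\mathbb E\big[\chi_t|\delta_t|^p\mid\mathcal F_t,m^*\big]=\int_{\mathcal G}\big|(\Pi_m-\Pi_*)h_t/s_t\big|^p\,w_t(dm).
$$
By Theorem 2 the integrand tends to zero in $w_t$-probability. The nonnegative martingale $\int_{\mathcal G}\|\Pi_m\|^{p'}dw_t$ is almost surely bounded, which gives uniform integrability. Hence $\epsilon_t\to0$ almost surely.

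From now on, condition on $m^*$. The true state satisfies
$$
x_{t+1}=\Psi_*x_t+B_*\delta_t+L_*e_t,\qquad a_t=K_*x_t+\delta_t. \tag{11}
$$
So $|a_t|+|o_{t+1}|\le C\sum_{j\ge0}\varrho^j(|\delta_{t-j}|+|e_{t-j}|)$ for some $\varrho<1$. Use Jensen's inequality for powers above one, subadditivity for powers below one, and $pq>1$. This gives constants $b_k\geq0$ with $0<b:=\sum_{k\ge1}b_k<\infty$ and
$$
s_t^p\le b_0+\sum_{k=1}^{t-1}b_k\big(|\delta_{t-k}|^p+|e_{t-k}|^p\big). \tag{12}
$$

For positive integers $t_0,R$ and $t\ge t_0$, let $E_t$ be the event that

- $|\delta_\tau|\le R$ for $\tau<t_0$;
- $\chi_\tau=1$ for $t_0\le\tau<t$;
- $\epsilon_\tau\le1/(2b)$ for $t_0\le\tau\le t$.

These events decrease, and $E_t\in\mathcal F_t$. Up to a null set, the countably many events $\bigcap_tE_t$ cover the event in the lemma. It suffices to work on one of them.

Let $D_t=\mathbb E[\mathbf 1_{E_t}\chi_t|\delta_t|^p]$. By (12),
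$$
2bD_t\le\mathbb E[\mathbf 1_{E_t}s_t^p]\le b_0+b\,\mathbb E|e_1|^p+b\max\{R^p,D_{t_0},\dots,D_{t-1}\}.
$$
By induction, $D_t$ and $\mathbb E[\mathbf 1_{E_t}s_t^p]$ are bounded. Markov's inequality and the Borel–Cantelli lemma along $T=2^j$ prove part 1.

If $p>2$, the variables $\mathbf 1_{E_t}\chi_t|\delta_t|^2$ are bounded in $L^{p/2}$, and their conditional means are at most $\epsilon_t^{2/p}s_t^2$. By (M2),
$$
\sum_{t\le T}|\delta_t|^2=o(T)+o\Big(\sum_{t\le T}s_t^2\Big).
$$
Inequality (12) with exponent two and the law of large numbers give $\sum_{t\le T}s_t^2=O(T+\sum_{t\le T}|\delta_t|^2)$. Together these prove part 2.

For Theorem 3, apply part 2 with $\mathcal G=\mathcal M$ and an exponent strictly between $2$ and the one in (6). By (11), $(x_t-x_t^\circ,\ a_t-a_t^\circ)$ is the output of a stable filter driven by $\delta_t$. This gives the first limit. The average cost of the true expert tends to $J_*$ by the ergodic theorem, so the Cauchy–Schwarz inequality gives the second. ∎

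### A.6 Proof of Theorem 4

All modes in (7) share the state $x_t$ and the matrix $L$, which inserts the new observation into the state. Write
$$
M_m=[A_m,B_m],\qquad G_m=\begin{bmatrix}I\\K_m\end{bmatrix},\qquad\Delta_t=\Theta_{m_t}-\Theta_* .
$$
Then $\Psi_m=M_mG_m$ and $M_{m_t}=M_*+L\Delta_t$. For each $q$, we have $\|\Pi_m\|\le C\|K_m\|$.

We write $Y_t\lesssim Y_t'$ if, almost surely, $Y_t\le t^\varepsilon Y_t'$ for every $\varepsilon>0$ and all large $t$. For symmetric matrices this refers to the semidefinite order.

We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). Let $v_\tau$ be predictable vectors with $|v_\tau|\le1$, and let $U_t=I+\sum_{\tau<t}v_\tau v_\tau^\top$. First,
$$
\sum_{\tau\le t}v_\tau^\top U_\tau^{-1}v_\tau\le2\log\det U_{t+1}. \tag{13}
$$
Second, if the scalars $\zeta_\tau$ are conditionally $R$-sub-Gaussian, then with probability at least $1-\gamma$,
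$$
\Big|U_t^{-1/2}\sum_{\tau<t}\zeta_\tau v_\tau\Big|^2\le2R^2\log\frac{\sqrt{\det U_t}}\gamma . \tag{14}
$$

We also need the following bound. If $\Psi$ is an $N\times N$ matrix with spectral radius $\varrho<1$, then for all matrices $Q,Q'$,
$$
\sum_{j\ge0}\|Q\Psi^jQ'\|\le\frac{N2^N}{(1-\varrho)^N}\max_{j<N}\|Q\Psi^jQ'\|. \tag{15}
$$
Indeed, by the Cayley–Hamilton theorem, $\det(I-\zeta\Psi)\sum_j\zeta^jQ\Psi^jQ'$ is a polynomial in $\zeta$ of degree below $N$. Its coefficients are at most $2^N$ times the maximum in (15). The coefficients of $1/\det(I-\zeta\Psi)$ have absolute sum at most $(1-\varrho)^{-N}$.

**Step 1: Gaussian priors satisfy the general hypothesis.** Consider the plant $o^i_{t+1}=\theta_io^i_{t-r+1}+a^1_t$ with distinct nonzero $\theta_i$. Its transfer functions have pairwise coprime denominators of degree $r$. By partial fractions, no nonzero linear functional vanishes on all reachable states, so it is controllable. Controllability is the nonvanishing of a polynomial in $\Theta$, and hence holds almost everywhere.

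Each entry of $K$ is a semialgebraic function of $\Theta$, since it is determined by the stabilizing solution of the Riccati equation. It therefore satisfies a polynomial equation whose coefficients are polynomials in $\Theta$, with leading coefficient $g\not\equiv0$. Cauchy's root bound shows that the entry is at most a polynomial in $\|\Theta\|$ divided by $|g(\Theta)|$. For Gaussian $\Theta$ and nonconstant $g$, one has $\Pr(|g(\Theta)|\le\varepsilon)\le C\varepsilon^{1/\deg g}$ (Carbery and Wright, 2001). So $\|K\|$ has a moment of some positive order.

**Step 2: Draws fit the data.** Put $\omega_\tau=(1+|\varphi_\tau|^2)^{-1}$ and
$$
U_t=I+\sum_{\tau<t}\omega_\tau\varphi_\tau\varphi_\tau^\top,\qquad
S_t=I+\sum_{\tau\le t}\frac{x_\tau x_\tau^\top}{1+|x_\tau|^2},\qquad
Z_t=\sum_{\tau<t}\omega_\tau e_\tau\varphi_\tau^\top .
$$
The $\mathcal F_t$-measurable estimate $\hat\Theta_t=\big(\sum_{\tau<t}\omega_\tau o_{\tau+1}\varphi_\tau^\top\big)U_t^{-1}$ satisfies
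$$
\|(\hat\Theta_t-\Theta_*)U_t^{1/2}\|\le\|Z_tU_t^{-1/2}\|+\|\Theta_*\| .
$$
We have $\det U_t\le t^{N+d}$. By (14) and the moments of $\Theta$, the probability that the right side exceeds $t^\varepsilon$ is summable in $t$. The left side has the same law when $\Theta_*$ is replaced by $\Theta_{m_t}$. The Borel–Cantelli lemma gives
$$
\|Z_tU_t^{-1/2}\|\lesssim1,\qquad\|\Delta_t\|\le\|\Delta_tU_t^{1/2}\|\lesssim1. \tag{16}
$$

**Step 3: Successor states are covered by the data.** Apply part 1 of Lemma 3 with $\mathcal G=\mathcal M$, a small $p$ and $q>1/p$. Since $|\varphi_\tau|\le Cs_{\tau+1}$, we get $\sum_{\tau<t}|\varphi_\tau|^p\lesssim t$. At least half of these regressors are therefore of size $t^{o(1)}$, so $n_t:=\sum_{\tau<t}\omega_\tau\gtrsim t$.

We have $1+|x_{\tau+1}|^2\le C(1+|e_\tau|^2)/\omega_\tau$ and $\max_{\tau\le t}|e_\tau|\lesssim1$. Hence $\sum_{\tau<t}\omega_\tau x_{\tau+1}x_{\tau+1}^\top\lesssim S_t$. This sum equals
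$$
M_*(U_t-I)M_*^\top+LZ_tM_*^\top+M_*Z_t^\top L^\top+L\Big(\sum_{\tau<t}\omega_\tau e_\tau e_\tau^\top\Big)L^\top .
$$
The two middle terms together are at least $-\frac12M_*U_tM_*^\top-2LZ_tU_t^{-1}Z_t^\top L^\top$. By (M3), the last inner sum is $n_t(\Sigma+o(1))$. Using (16) and $S_t\succeq I$, we obtain
$$
tLL^\top\lesssim S_t,\qquad M_\mu U_tM_\mu^\top\lesssim S_t\quad\text{for }\mu\in\{m^*,m_t\}. \tag{17}
$$
The case $\mu=m_t$ follows from the case $\mu=m^*$ and (16).

**Step 4: The experts' actions are covered by the data.** Define the $\mathcal F_t$-measurable function
$$
\Lambda_t(m)=1+\sum_{\tau\le t}\frac{(G_mx_\tau)^\top U_\tau^{-1}(G_mx_\tau)}{1+|G_mx_\tau|^2}.
$$
We have $vv^\top\preceq(v^\top U^{-1}v)U$, and $1+|G_mx|^2\le\|G_m\|^2(1+|x|^2)$. Therefore
$$
G_mS_tG_m^\top\preceq\|G_m\|^2\Lambda_t(m)\,U_t. \tag{18}
$$

The $\tau$-th summand of $\Lambda_t(m^*)$ has the same expectation when $m^*$ is replaced by $m_\tau$, and $G_{m_\tau}x_\tau=\varphi_\tau$. By (13),
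$$
\mathbb E\Lambda_t(m_t)=\mathbb E\Lambda_t(m^*)=O(\log t).
$$
Markov's inequality and the Borel–Cantelli lemma along powers of two, together with monotonicity, give
$$
\Lambda_t(m^*)\lesssim1,\qquad\sum_{\tau\le t}\Lambda_\tau(m_\tau)\lesssim t. \tag{19}
$$

For $\mu\in\{m^*,m_t\}$, (17) and (18) imply $\Psi_\mu S_t\Psi_\mu^\top\lesssim\|G_\mu\|^2\Lambda_t(\mu)S_t$. Iterating this and then applying (18) and (16) yields
$$
\|\Delta_tG_\mu\Psi_\mu^jS_t^{1/2}\|^2\lesssim\big(\|G_\mu\|^2\Lambda_t(\mu)\big)^{j+1}\qquad(0\le j<N). \tag{20}
$$
For the true mode, (15), (17) and (19) now give
$$
\sum_{j\ge0}\|\Delta_tG_*\Psi_*^jS_t^{1/2}\|\lesssim1,\qquad\sum_{j\ge0}\|\Delta_tG_*\Psi_*^jL\|\lesssim t^{-1/2}. \tag{21}
$$

**Step 5: The drawn gains are eventually moderate.** Run the feedback $K_*$ on the noise-free plant $m_t$ from any state $x$. The trajectory satisfies $x^{j+1}=\Psi_*x^j+L\eta^j$, where $\eta^j=\Delta_tG_*x^j$. Thus
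$$
\eta^j=\Delta_tG_*\Psi_*^jx+\sum_{i<j}\Delta_tG_*\Psi_*^{j-1-i}L\,\eta^i .
$$
By (21), the convolution kernel has $\ell^1$ norm at most $1/2$ for large $t$. Hence $\|\eta\|_2\le2\sum_j|\Delta_tG_*\Psi_*^jx|$.

The square root of the total cost is a seminorm on trajectories, and $\Psi_*$ is stable. For large $t$ and all $x$, it follows that
$$
\sqrt{V_{m_t}(x)}\le\sqrt{V_*(x)}+C\sum_{j\ge0}|\Delta_tG_*\Psi_*^jx|\le C(1+\|\Theta_{m_t}\|)\,|x|, \tag{22}
$$
where $C$ depends only on $m^*$.

Since $|K_mx|^2\le CV_m(x)$, the draws eventually stay in one of the sets
$$
\mathcal G_i=\{m:\|K_m\|\le i(1+\|\Theta_m\|)\},\qquad i=1,2,\dots
$$
On each $\mathcal G_i$ the gains have all prior moments. Part 1 of Lemma 3, applied for every integer $p\ge2$, gives $s_t\lesssim1$. Therefore
$$
|\varphi_t|\lesssim1,\qquad\|G_{m_t}\|\lesssim1,\qquad\sup_{|x|=1}\sum_{j\ge0}|\Psi_{m_t}^jx|^2\lesssim1. \tag{23}
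$$
For the last bound, recall that the state consists of lagged observations and actions. The sum is thus at most $C(|x|^2+V_{m_t}(x))$.

**Step 6: Deviations are bounded by prediction errors.** Put $\ell_t=x_t^\top S_t^{-1}x_t$. By (13) and (23), $\sum_{\tau\le t}\ell_\tau\lesssim1$, and so $\sum_{\tau\le t}\sqrt{\ell_\tau}\lesssim\sqrt t$.

Now follow the drawn expert in its own noise-free plant from the current state. Define
$$
x^j=\Psi_{m_t}^jx_t,\qquad u^j=(K_{m_t}-K_*)x^j,\qquad\eta^j=\Delta_tG_{m_t}x^j .
$$
Then $u^0=\delta_t$, both $\|u\|_2$ and $\|\eta\|_2$ are $\lesssim1$, and
$$
x^{j+1}=\Psi_*x^j+B_*u^j+L\eta^j. \tag{24}
$$
Deleting $\eta$ from (24) gives a trajectory of the true plant with deviations $u^j$. By (3), its cost is $V_*(x_t)+\sum_jH_*(u^j)$. The triangle inequality, (22) and (21) give
$$
\Big(V_*(x_t)+\sum_jH_*(u^j)\Big)^{1/2}\le\sqrt{V_{m_t}(x_t)}+C\|\eta\|_2\le\sqrt{V_*(x_t)}+t^{o(1)}\sqrt{\ell_t}+C\|\eta\|_2 .
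$$
Every term on the right is $\lesssim1$. Squaring yields
$$
|\delta_t|^2\le\|u\|_2^2\lesssim\sqrt{\ell_t}+\|\eta\|_2 . \tag{25}
$$

**Step 7: Summation.** Let $R_T=\sum_{t\le T}|\delta_t|^2$. There are three cases.

*State feedback.* Here $L=I$, so $tI\lesssim S_t$ by (17). From (20) with $j=0$ and (23), we get $\|\eta\|_2\lesssim\sqrt{\Lambda_t(m_t)/t}$. Then (25), (19) and the Cauchy–Schwarz inequality give $R_T\lesssim\sqrt T$.

*General plants.* By (23), the spectral radius $\varrho$ of $\Psi_{m_t}$ satisfies $(1-\varrho)^{-1}\lesssim1$. By (15) and (20),
$$
\|\eta\|_2\lesssim\min\big\{1,(\Lambda_t(m_t)^N\ell_t)^{1/2}\big\}\le\Lambda_t(m_t)^{N/(N+1)}\ell_t^{1/(N+1)} .
$$
Then (25), (19) and Hölder's inequality give $R_T\lesssim T^{N/(N+1)}$.

*One input.* Let $\iota=(0,\dots,0,1)^\top$, $D=[-K_*,1]$, $Q=[I,0]$ and $W_t=DU_tD^\top$. Since $D\varphi_\tau=\delta_\tau$, (23) gives $W_t\gtrsim1+R_{t-1}$.

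We have $\iota D=I-G_*Q$ and $QU_tQ^\top\preceq S_t$. By (18) and (19),
$$
W_t\,\iota\iota^\top\preceq2U_t+2G_*S_tG_*^\top\lesssim U_t .
$$
As $B_*=M_*\iota$, (16) and (17) show that $|\Delta_t\iota|$ and $|S_t^{-1/2}B_*|$ are both $\lesssim W_t^{-1/2}$.

Substitute the solution of (24) into $\eta^j=\Delta_tG_*x^j+\Delta_t\iota\,u^j$. Young's convolution inequality and (21) give
$$
\|\eta\|_2\lesssim\sqrt{\ell_t}+W_t^{-1/2}\|u\|_2+t^{-1/2}\|\eta\|_2 .
$$
The last term can be absorbed into the left side. Inserting the result in (25) and solving for $\|u\|_2$ gives
$$
|\delta_t|^2\lesssim\sqrt{\ell_t}+\frac1{1+R_{t-1}} .
$$
The steps $t\le T$ with $R_{t-1}\le\sqrt T$ contribute at most $\sqrt T+T^{o(1)}$ to $R_T$. The remaining steps contribute at most $T^{1/2+o(1)}$. Hence $R_T\lesssim\sqrt T$.

Finally, summing (3) along the true trajectory gives
$$
\sum_{t\le T}c(o_t,a_t)-TJ_*=\sum_{t\le T}H_*(\delta_t)-V_*(x_{T+1})+\sum_{t\le T}\big(V_*(x_{t+1})-V_*(M_*\varphi_t)-J_*\big).
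$$
Given $m^*$, the last sum is a local martingale whose increments have conditional variances $\lesssim1$. By (M3) its absolute value is $\lesssim\sqrt T$. Also $V_*(x_{T+1})\lesssim1$ by (23). This proves the bound on the cost. ∎
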